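# Exploration with Neural Noise: Effective Rank Above d − 1 Provably Suffices, and Full Rank Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fixed Gaussian noise is added to a neural transition map, the sample complexity of reinforcement learning depends on the network class only through its covering number. We study whether this principle survives when the noise covariance is itself an unknown network of the state and action, and the time step tends to zero. For controlled diffusions in dimension $d$, we prove three results. First, the principle survives if the covariance has effective rank bounded away from $d-1$ from above. An oracle-efficient algorithm then has polynomial sample complexity, with no dependence on an Eluder dimension, a Lipschitz constant, or the time step. The threshold $d-1$ cannot be lowered. Second, the principle fails for noise that is merely nondegenerate. With the dimension, the condition number, and the accuracy all fixed, a class of $m$ models can require $m^{0.99}$ episodes. Third, for Lipschitz covariances, we identify the minimax exponent as the larger of $2$ and the critical exponent in Krylov's estimate. It starts to exceed $2$ at the same threshold $d-1$.

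**Keywords:** Reinforcement Learning, Neural Network, Controlled Diffusion.

## 1 Introduction

Exploration with neural networks (NNs) is hard to analyze because even a one-layer class has exponentially large Eluder dimension (Dong et al., 2021). Zheng et al. (2023) avoid this obstacle by using the system noise. In their Markov decision processes (MDPs) with neural dynamics, the noise induces a Gaussian kernel, and the NN class enters the sample complexity only through its covering number.

Their argument needs one fixed kernel, and their bound diverges as the time step shrinks. Both restrictions matter. Probabilistic dynamics models predict a covariance as well as a mean (Chua et al., 2018), and a physical system receives little noise in a short step. This leads to the following question:

*Which noise makes exploration sample efficient for arbitrary neural dynamics, when the noise is also learned and the time step is arbitrarily small?*

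The natural guess is any noise that excites all directions. We show that this guess is wrong, and that a condition on the *effective rank* $(\operatorname{tr}\Sigma)^2/\operatorname{tr}(\Sigma^2)$ of the covariance repairs it.

**Contributions.** We prove three theorems.

1. **Effective rank above $d-1$ suffices** (Theorem 5.2). The drift, covariance, and reward may be arbitrary NNs. The sample complexity is linear in the log-covering number. It is polynomial in the dimension for a fixed drift bound, and polynomial in the drift bound for a fixed dimension.
2. **Full rank does not suffice** (Theorem 5.3). There are uniformly nondegenerate systems on which no algorithm does much better than trying the models one by one. This holds with zero drift and a known reward.
3. **The minimax exponent is a Krylov exponent** (Theorem 5.5), when the covariance is Lipschitz. It equals $2$ above the threshold and can be close to $d$ below it.

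### 1.1 Related Work

The closest work is that of Zheng et al. (2023). It extends Kakade et al. (2020), who assume known features, and Ren et al. (2022), whose bound involves an Eluder dimension. Our exploration bonus adapts the coverage objectives of Xie et al. (2023) and Amortila et al. (2024). Model-based analyses in this line compare trajectory laws. In our setting, models with different covariances can have mutually singular trajectory laws.

In continuous time, Treven et al. (2023) and Zhao et al. (2025) bound the cost of exploration by information-gain and Eluder-type quantities of the model class. Mou (2026) uses ellipticity for value function approximation, and Blanchet et al. (2026) obtain regret bounds that are uniform in the frequency. Ma et al. (2026) learn unknown drifts and rewards, and treat a controlled diffusion coefficient only in a one-dimensional case. We know of no earlier exploration guarantee or impossibility result for an arbitrary class of unknown, controlled covariances.

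We rely on classical ideas from elliptic equations. The effective rank condition is the condition of Cordes (1956), and its use in $L^q$ for $q$ near $2$ is due to Campanato (1967). Our focusing construction follows the radial example of Pucci (1966). Nadirashvili (1997) and Safonov (1999) showed that uniformly elliptic equations can be unstable under perturbations of their coefficients. Our impossibility theorem needs a form of this instability with polynomial bounds. We prove it by lamination, a technique from convex integration (Müller & Šverák, 2003).

### 1.2 Notation

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $|\cdot|$ for the Euclidean or Frobenius norm. Integrals and norms $\|\cdot\|_p$ use Lebesgue measure on $\mathbb T^d$ and counting measure on actions. The positive constants $c,C$ may change between lines.

## 2 Preliminary

The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. An episode starts from a known density $\nu$ on $\mathbb T^d$ and lasts an independent exponential time $\tau$ of mean one. A model $M=(b,\Sigma,r)$ generates the state and the reward signal by

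$$dX_t=b(X_t,a_t)\,dt+\sqrt2\,\Sigma(X_t,a_t)^{1/2}dW_t,\qquad dR_t=r(X_t,a_t)\,dt+dW'_t, \tag{2.1}$$

where $W,W'$ are independent Brownian motions. The agent observes $(X_t,R_t)_{t\le\tau}$. Through the quadratic variation it also observes $\Sigma_t=\Sigma(X_t,a_t)$.

A *policy* chooses a step $h>0$. At each multiple of $h$, it selects an action from the history, possibly at random, and holds it. Its occupation measure is
$$\mu(f)=\mathbb E\int_0^\infty e^{-t}f(X_t,a_t)\,dt .$$
Its value is $\mu(r)$, and $J^*_M$ is the supremum of the values. Let $L_Mf=\langle\Sigma,\nabla^2f\rangle+b\cdot\nabla f$, a function of $(x,a)$. For $f\in C^2(\mathbb T^d)$, Itô's formula gives

$$\mu(f-L_Mf)=\int f\nu,\qquad\text{so}\qquad |\mu(L_Mf)|\le2\|f\|_\infty. \tag{2.2}$$

A *rule* is a Lipschitz family $\pi(\cdot\mid x)$ of action distributions. We write $f^\pi(x)=\sum_a\pi(a\mid x)f(x,a)$. The diffusion with coefficients $(b^\pi,\Sigma^\pi)$ has a bounded occupation density $\bar g^\pi_M$, by the Gaussian bounds of Aronson (1968). We set
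$$g_M^\pi(x,a)=\pi(a\mid x)\,\bar g_M^\pi(x),\qquad J_M(\pi)=\int g^\pi_Mr .$$
Identity (2.2) also holds for $g^\pi_M$. To *execute* a rule is to draw an action from it every $h$ time units.

**Lemma 2.1** (Execution). *For bounded, Lipschitz, uniformly elliptic models, the following hold.*

1. *If $\pi$ is executed with step $h\to0$, then $\mu(f)\to\int g_M^\pi f$. The convergence is uniform over models and functions $f$ with bounded Lipschitz norms and ellipticity constants.*
2. *For continuous $F(x,a)$ and any tolerance, some policy, called greedy for $F$, makes $\mu(\max_aF-F)$ smaller than the tolerance. The same policy works in every model with given bounds on $b,\Sigma$.*
3. *The equation $V=\max_a(r+L_MV)$ has a $C^2$ solution $V_M$, and $J_M^*=\int V_M\nu=\sup_\pi J_M(\pi)$.*

*Proof.* See Appendix A. □

## 3 Markov Decision Processes with Neural Noise

**Motivation.** With $\Sigma=I$, an Euler step of (2.1) has transition density proportional to $\exp(-|\psi(x')-\phi(x,a)|^2/2)$, where $\psi(x')=x'/\sqrt{2h}$ and $\phi(x,a)=(x+hb(x,a))/\sqrt{2h}$. Apart from the periodic boundary, this is the model of Zheng et al. (2023), with feature radius of order $h^{-1/2}$ and horizon of order $1/h$. We study the limit $h\to0$ and let $\Sigma$ be unknown.

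**Definition 3.1** (Neural Diffusions). *The true model $M^*$ belongs to a known class $\mathcal M$. For constants $B,\Lambda\ge1$, we have $\nu\le\Lambda$, and every model satisfies*
$$|b|\le B,\qquad 0\le r\le1,\qquad 0\prec\Sigma\preceq\Lambda I,\qquad \operatorname{tr}\Sigma\ge d .$$
*The class has some finite Lipschitz constant, which may be arbitrarily large.*

The initial density may vanish on most of the state space. We measure the difference between two models by
$$e_{M,M'}=\big(|b-b'|^2+|\Sigma-\Sigma'|^2+|r-r'|^2\big)^{1/2}\le\bar e:=3\sqrt d\,B\Lambda .$$
Let $\mathcal N(\eta)$ be the smallest size of an $\eta$-net $\mathcal M_\eta\subset\mathcal M$ in the distance $\|e_{M,M'}\|_\infty$.

**Effective Rank.** Let $\operatorname{er}(\Sigma)=(\operatorname{tr}\Sigma)^2/|\Sigma|^2$. For $\lambda=|\Sigma|^2/\operatorname{tr}\Sigma\in[1,\Lambda]$, expanding the square gives

$$|\Sigma-\lambda I|^2=\lambda^2\big(d-\operatorname{er}(\Sigma)\big). \tag{3.1}$$

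The inequality $\operatorname{er}(\Sigma)>d-1$ holds for isotropic noise whose magnitude is any NN. It also holds for every nondegenerate covariance when $d\le2$, and for condition numbers below $4$ when $d=3$.

## 4 Algorithm

**Motivation.** Without a fixed kernel, there is no feature covariance from which to build a bonus. We instead replay the earlier rules in the fitted model and reward the places that they visit rarely.

**Sampling Scheme.** In each of $N$ episodes, we execute a rule $\pi$. By Lemma 2.1, we can choose the step so that $|\mu(f)-\int g_M^\pi f|\le1/N$ in every model $M\in\mathcal M$, for $f=r_M$ and all $f=e_{M,M'}^2$. This choice is the only use of the Lipschitz constant.

**Model Estimation.** Before episode $n$, let $M_n$ minimize over $\mathcal M_\eta$ the least squares loss

$$\mathcal L_n(M)=\sum_{i<n}\int_0^{\tau_i}\Big[\big(|b|^2+r^2+|\Sigma-\Sigma_t|^2\big)dt-2b\cdot dX_t-2r\,dR_t\Big], \tag{4.1}$$

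where the integrand is evaluated along episode $i$.

**Exploration Bonus.** For a threshold $\omega>0$, set

$$\widehat G_n=\frac1N\sum_{i<n}g_{M_n}^{\pi_i},\qquad u_n=\big(1-\widehat G_n/\omega\big)_+ . \tag{4.2}$$

**Algorithm 1** Exploration with Learned Occupation Densities

1. For $n=1,\dots,N$:
   - Compute $M_n$ by (4.1) and $u_n$ by (4.2).
   - Find a rule $\pi_n$ that maximizes $\int g^\pi_{M_n}u_n$ up to error $\omega$. Record $v_n=\int g_{M_n}^{\pi_n}u_n$.
   - Execute $\pi_n$ for one episode.
2. Let $\widehat n$ minimize $v_n$. Return the execution of an $\epsilon/4$-optimal rule of $M_{\widehat n}$.

**Remark 4.1** (Computational Efficiency). *The algorithm calls oracles for least squares, and for planning and occupation densities in one fitted model. It does not optimize over a confidence set. We make no claim about the running time of these oracles.*

## 5 Theory

**Assumption 5.1** (Effective Rank). *For some $\gamma\in(0,1]$, every model satisfies $\operatorname{er}(\Sigma(x,a))\ge d-1+\gamma$ at every $(x,a)$.*

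**Theorem 5.2** (Sample Complexity). *Suppose Assumption 5.1 holds, and let $\epsilon,\delta\in(0,1)$. For absolute constants $C_1,C_2$, define*
$$\Gamma=\Lambda\,(2B/\gamma)^{C_1\min\{d,\;B^2/\gamma^2\}},\qquad \Xi=\big(d|\mathcal A|\Gamma/\epsilon\big)^{C_2/\gamma^3}.$$
*With $\eta=1/\Xi$, with $\omega$ as in (B.4), and with*
$$N=\big\lceil\Xi\log(4\mathcal N(\eta)/\delta)\big\rceil$$
*episodes, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

*Proof.* See Appendix B. □

The bound is polynomial in $1/\epsilon$ for every class whose log-covering number is polynomial in $1/\eta$, whatever the degree. The threshold is sharp: at effective rank $d-1$ one direction can be noiseless, and $m$ models can then require order $m$ episodes (Remark D.2). The next theorem shows that excluding noiseless directions does not restore the guarantee.

**Theorem 5.3** (Full Rank Does Not Suffice). *There is an absolute constant $\epsilon_0>0$ with the following property. For each $\iota\in(0,1)$, there are $d$, $\mathcal A$, and $\Lambda$ such that, for arbitrarily large $m$, some class of $m$ smooth models satisfies:*

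1. *The initial density is uniform, the drift is zero, the reward is the same in all models, and $I\preceq\Sigma\preceq\Lambda I$.*
2. *Every algorithm that uses at most $m^{1-\iota}$ episodes has expected suboptimality at least $\epsilon_0$ on some model in the class.*

*Proof.* See Appendix C. □

The log-covering number of this class is at most $\log m$ at every scale, so the sample complexity is exponential in it. The theorem also holds for ReLU networks, and for discrete-time MDPs with a sufficiently small step (Remark C.3).

The hard instances have rapidly varying covariances. When the covariance varies slowly, we can determine the optimal exponent. Fix pairs $(b_a,\Sigma_a)_{a\in\mathcal A}$ with $\Sigma_a\succeq I$, and let $\mathcal K$ be their convex hull.

**Definition 5.4** (Krylov Exponent). *Let $p(\mathcal K)$ be the infimum of the $p\ge1$ for which some constant $C$ satisfies*
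$$\mathbb E\int_0^\infty e^{-t}f(X_t)\,dt\le C\|f\|_p$$
*for all continuous $f\ge0$ and all Itô processes with uniform initial law and coefficients $(b_t,\Sigma_t)\in\mathcal K$.*

Krylov's estimate (Krylov, 1980, Chapter 2) gives this inequality with $p=d$ for any bounded, uniformly elliptic coefficients. Hence $p(\mathcal K)\le d$.

**Theorem 5.5** (Minimax Exponent). *Let $\nu$ be uniform. Consider classes in which $(b,\Sigma)$ takes values in $\mathcal K$ and $\Sigma$ is $L_0$-Lipschitz in the state. The drift and the reward may have any Lipschitz constant.*

1. *For $p>p(\mathcal K)$ with $p\ge2$, an $\epsilon$-optimal policy can be found with probability $1-\delta$ from $C\epsilon^{-p}\log(4\mathcal N(c\epsilon^{p/2})/\delta)$ episodes. The constants depend only on $\mathcal K,|\mathcal A|,L_0,p$.*
2. *For $1<p<p(\mathcal K)$, there are arbitrarily small $\epsilon$ and classes of $\epsilon^{-p}$ models on which expected suboptimality below $\epsilon$ requires more than $\epsilon^{-p}/16$ episodes.*
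3. *If $\operatorname{er}>d-1$ on $\mathcal K$, then $p(\mathcal K)<2$. For $d\ge3$ and every $\varrho<d-1$, some $\mathcal K$ with $\operatorname{er}\ge\varrho$ has $p(\mathcal K)>2$. The supremum of $p(\mathcal K)$ over all $\mathcal K$ is $d$.*

*Proof.* See Appendix D. □

A two-armed bandit already requires order $\epsilon^{-2}$ episodes. The minimax exponent is therefore exactly $\max\{2,p(\mathcal K)\}$.

We do not claim that the exponent in Theorem 5.2 is optimal. We also leave open whether Theorem 5.3 holds for uniformly nondegenerate noise with effective rank just below $d-1$.

## 6 Proof Sketch

**Upper Bound.** An error $e$ in the coefficients changes a value by at most $\int g\,e\,(1+|\nabla V|+|\nabla^2V|)$. Assumption 5.1 bounds both the occupation density $g$ and the Hessian $\nabla^2V$ in $L^q$ for some $q>2$, with no regularity of the coefficients. Their product is then uniformly integrable. This yields a Hölder continuous simulation lemma, which replaces the comparison of trajectory laws.

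**Lower Bound.** We build a three-dimensional *amplifier*, in which a covariance perturbation of size $\eta$ changes the value by a constant. Its finest scale is only polynomially small in $\eta$. The perturbation is switched on when other coordinates enter a hidden array of small balls. An agent that knows the array can steer the noise so as to spend a fraction $\eta$ of its time there. An agent that does not know it almost never touches it.

## References

- Amortila, Foster, Krishnamurthy (2024). Scalable online exploration via coverability. arXiv:2403.06571.
- Aronson (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa.*
- Blanchet, Hao, Xu (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.
- Caffarelli, Cabré (1995). *Fully Nonlinear Elliptic Equations.* AMS.
- Campanato (1967). Un risultato relativo ad equazioni ellittiche del secondo ordine di tipo non variazionale. *Ann. Scuola Norm. Sup. Pisa.*
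- Chua, Calandra, McAllister, Levine (2018). Deep reinforcement learning in a handful of trials using probabilistic dynamics models. *NeurIPS.*
- Cordes (1956). Über die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen. *Math. Ann.*
- Dong, Yang, Ma (2021). Provable model-based nonlinear bandit and reinforcement learning. *NeurIPS.*
- Kakade, Krishnamurthy, Lowrey, Ohnishi, Sun (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS.*
- Krylov (1980). *Controlled Diffusion Processes.* Springer.
- Ma, Wang, Zhang, Zhou (2026). Learning to solve stochastic controls with unknown drifts and running rewards. arXiv:2609.14972.
- Mou (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.
- Müller, Šverák (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.*
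- Nadirashvili (1997). Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. *Ann. Scuola Norm. Sup. Pisa.*
- Pucci (1966). Operatori ellittici estremanti. *Ann. Mat. Pura Appl.*
- Ren, Zhang, Szepesvári, Dai (2022). A free lunch from the noise. *UAI.*
- Safonov (1988). On the classical solution of nonlinear elliptic equations of second order. *Izv. Akad. Nauk SSSR.*
- Safonov (1999). Nonuniqueness for second-order elliptic equations with measurable coefficients. *SIAM J. Math. Anal.*
- Stein (1983). Some results in harmonic analysis in $\mathbb R^n$, for $n\to\infty$. *Bull. AMS.*
- Treven, Hübotter, Sukhija, Dörfler, Krause (2023). Efficient exploration in continuous-time model-based reinforcement learning. *NeurIPS.*
- Weissler (1980). Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.*
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. *ICLR.*
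- Zhao, Yu, Zhu, Yang, Zhou (2025). Sample and computationally efficient continuous-time reinforcement learning with general function approximation. *UAI.*
- Zheng, Wang, Qiu, Fu, Yang, Szepesvári, Wang (2023). Optimistic exploration with learned features provably solves Markov decision processes with neural dynamics. *ICLR.*

# Appendix

## A Proof of Lemma 2.1

Execute a rule $\pi$, and let $F$ be continuous. At grid times, $\mathbb EF(X_{kh},a_{kh})=\mathbb EF^\pi(X_{kh})$. Within a step, the expected displacement is $O(\sqrt h)$. Hence $\mu(F)-\mu(F^\pi)\to0$, at a rate determined by $\pi$, the size and modulus of continuity of $F$, and the coefficient bounds. Taking for $\pi$ a softmax of a smooth approximation of $F$ proves part 2.

For part 1, solve $V-(L_MV)^\pi=f^\pi$. Schauder's estimate bounds $V$ in $C^{2,1/2}$, and (2.2) gives $\int V\nu=\int g_M^\pi f$. The function $F=f+L_MV-V$ has $F^\pi=0$ and $\mu(F)=\mu(f)-\int g^\pi_Mf$, which proves the claim.

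For part 3, uniformly elliptic Bellman equations with Hölder coefficients have classical solutions (Safonov, 1988). The function $F=r+L_MV_M-V_M$ has $\max_aF=0$. By (2.2), every policy or rule has value $\int V_M\nu+\mu(F)$, and greedy choices make the last term arbitrarily close to zero. □

## B Proof of Theorem 5.2

Constants in this appendix are absolute.

### B.1 Integrability

**Lemma B.1.** *Under Assumption 5.1, there is $q=2+c\gamma\le3$ such that, for every model $M$ and rule $\pi$:*

1. *$\|\bar g_M^\pi\|_q\le\Gamma$.*
2. *If $V\in C^2$ solves $V-(L_MV)^\pi=f^\pi$ with $|f|\le1$, then $\big\||\nabla V|+|\nabla^2V|\big\|_q\le\Gamma$.*

*Proof.* By (3.1) and convexity of the norm,

$$|\Sigma^\pi-\lambda^\pi I|\le\sqrt{1-\gamma}\,\lambda^\pi,\qquad \lambda^\pi\in[1,\Lambda]. \tag{B.1}$$

Let $H_s=e^{s\Delta}$ be the heat semigroup, and put $t=c\gamma^2/B^2$ with $c$ small. We use two bounds that do not depend on $d$.

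First, the operators $\nabla^2\Delta^{-1}$ and $\nabla^2\Delta^{-1}(H_t-I)$ have norm at most $1$ on $L^2$, by Parseval's identity. They have norm at most $C$ on $L^{4/3}$ and $L^4$. This follows by applying twice the dimension-free bound on the vector of Riesz transforms (Stein, 1983), in its Hilbert-valued form, and transferring it to the torus. By interpolation, both norms are at most $1+\gamma/4$ on $L^q$ and on $L^{q'}$, where $q=2+c\gamma$ and $q'=q/(q-1)$. Note that $\sqrt{1-\gamma}\,(1+\gamma/4)\le1-\gamma/4$.

Second, $\|\nabla H_sf\|_p\le Cs^{-1/2}\|f\|_p$ for $p\in\{q,q'\}$. To see this, apply Hölder's inequality in each direction to $\nabla H_sf(x)=(2s)^{-1/2}\mathbb E[f(x+\sqrt{2s}\,\xi)\xi]$, where $\xi$ is standard Gaussian.

*Part 2.* The maximum principle gives $|V|\le1$. The equation and (B.1) give $|\Delta V|\le2+B|\nabla V|+\sqrt{1-\gamma}\,|\nabla^2V|$, so
$$\tfrac\gamma4\|\Delta V\|_q\le2+B\|\nabla V\|_q .$$
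From $V=H_tV-\int_0^tH_s\Delta V\,ds$ we get $\|\nabla V\|_q\le Ct^{-1/2}+C\sqrt t\,\|\Delta V\|_q$. Our choice of $t$ lets us absorb the last term. Both derivatives therefore have norm at most $CB^2/\gamma^2$.

*Part 1.* Put $\tilde g=\lambda^\pi\bar g^\pi_M$. This function is bounded, dominates $\bar g^\pi_M$, and has $\|\tilde g\|_1\le\Lambda$. For smooth $w$, (2.2) and (B.1) give
$$\Big|\int\tilde g\,\Delta w\Big|\le\int\tilde g\big(\sqrt{1-\gamma}\,|\nabla^2w|+B|\nabla w|+|w|\big)+\Lambda\|w\|_1 .$$
Take $w=\int_0^tH_sf\,ds$ with $f$ smooth and $\|f\|_{q'}\le1$. Then $\Delta w=H_tf-f$, and duality gives
$$\|H_t\tilde g-\tilde g\|_q\le\big(1-\gamma/4+CB\sqrt t+t\big)\|\tilde g\|_q+\Lambda .$$
Consequently,

$$\|\tilde g\|_q\le(8/\gamma)\big(\|H_t\tilde g\|_q+\Lambda\big). \tag{B.2}$$

The heat kernel is at most $(1+t^{-1/2})^d$, so $\|\tilde g\|_q\le\Lambda(CB/\gamma)^{d+1}$.

Alternatively, hypercontractivity on the circle (Weissler, 1980) tensorizes to give $\|H_t\tilde g\|_q\le\|\tilde g\|_{q_t}$ for $q_t=1+(q-1)e^{-8\pi^2t}$. By Hölder's inequality, this is at most $\|\tilde g\|_q^{1-\vartheta}\Lambda^\vartheta$, where $\vartheta=(1-e^{-8\pi^2t})/q_t\ge t$. Then (B.2) gives $\|\tilde g\|_q\le\Lambda(16/\gamma)^{1/t}$. The smaller of the two bounds is at most $\Gamma$. □

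### B.2 Simulation and Estimation

Put $\theta=(q-2)/(q-1)\ge c\gamma$ and $U=3|\mathcal A|\bar e\,\Gamma^2$.

**Lemma B.2** (Simulation). *Under Assumption 5.1, for all $M,M'\in\mathcal M$ and all rules $\pi$,*
$$\max\big\{\|g_M^\pi-g_{M'}^\pi\|_1,\ |J_M(\pi)-J_{M'}(\pi)|\big\}\le U\Big(\int g_M^\pi\,e_{M,M'}\Big)^\theta .$$

*Proof.* Write $g=g_M^\pi$ and $e=e_{M,M'}$. For Lipschitz $f$ with $|f|\le1$, solve $V-(L_{M'}V)^\pi=f^\pi$, and let $w=|\nabla V|+|\nabla^2V|$. Applying (2.2) in both models gives
$$\int(g-g^\pi_{M'})f=\int g\,(L_M-L_{M'})V\le\int g\,e\,w .$$
By Hölder's inequality and Lemma B.1,
$$\int g\,e\,w\le\Big(\int ge\Big)^\theta\Big(\bar e\int\bar g^\pi_M\,w^{q-1}\Big)^{1/(q-1)}\le\bar e\,\Gamma^2\Big(\int ge\Big)^\theta .$$
Taking the supremum over $f$ bounds the $L^1$ distance. For the values, the reward error adds at most $\int ge\le\bar e(\int ge)^\theta$. □

**Lemma B.3** (Estimation Error). *Let $\mu_1,\dots,\mu_N$ be the occupation measures of any adaptively chosen policies. Put $e_n=e_{M_n,M^*}$ and $\ell=\log(4\mathcal N(\eta)/\delta)$, where $\eta\le1$. With probability at least $1-\delta$, for all $n\le N+1$,*
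$$\sum_{i<n}\mu_i(e_n^2)\le C\bar e^2(\ell+N\eta^2).$$

*Proof.* Fix $M\in\mathcal M_\eta$, and put $\xi_i=\int_0^{\tau_i}e_{M,M^*}^2\,dt$ and $S_n(M)=\sum_{i<n}\xi_i$. Substituting (2.1) into (4.1) gives
$$\mathcal L_n(M)-\mathcal L_n(M^*)=S_n(M)-2Z_n,$$
where $Z_n$ is a stochastic integral with quadratic variation at most $2\Lambda S_n(M)$. The exponential martingale inequality gives $|Z_n|\le S_n(M)/4+4\Lambda\ell$ for all $n$, except with probability $2e^{-\ell}$.

Since $\tau_i$ is memoryless, conditionally on the past we have $\mathbb E\xi_i^2\le2\bar e^2\mathbb E\xi_i$. Hence $\mathbb E\exp(-\xi_i/2\bar e^2)\le\exp(-\mathbb E\xi_i/4\bar e^2)$. By the maximal inequality for supermartingales, except with probability $e^{-\ell}$,

$$\sum_{i<n}\mu_i(e_{M,M^*}^2)\le2S_n(M)+4\bar e^2\ell\quad\text{for all }n. \tag{B.3}$$

Also, $\sum_i\tau_i\le2(N+\ell)$ except with probability $e^{-\ell}$. Take a union bound over these events and over $\mathcal M_\eta$. Comparing $M_n$ with the net point nearest to $M^*$ gives $S_n(M_n)\le6\eta^2(N+\ell)+32\Lambda\ell$. Now apply (B.3). □

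### B.3 Completing the Proof

Set

$$\omega=\big(\epsilon/(12U^4)\big)^{1/\theta^2},\qquad \zeta=(\omega^3/U)^{1/\theta}. \tag{B.4}$$

Write $g_n=g_{M^*}^{\pi_n}$, $G_n=N^{-1}\sum_{i<n}g_i$, and $u_n^*=(1-G_n/\omega)_+$. For $C_2$ large, we have $N\ge\omega^{-2}$. Moreover, Lemma B.3 and the sampling scheme give $\int G_ne_n^2\le\zeta^2$ for all $n$, with probability at least $1-\delta$. We work on this event.

**The learned bonus is accurate.** Lemma B.2 and Jensen's inequality give $\|\widehat G_n-G_n\|_1\le U\zeta^\theta=\omega^3$. Thus $\|u_n-u_n^*\|_2\le\omega$. Also $1-u_n^*\le\sqrt{G_n/\omega}$, so $\|e_n(1-u_n^*)\|_2\le\zeta/\sqrt\omega\le\omega$. Every density $g=g_M^\pi$ has $\|g\|_2\le\Gamma$, and therefore

$$\Big|\int g\,(u_n-u_n^*)\Big|\le\Gamma\omega,\qquad \int g\,e_n\le\bar e\int g\,u_n^*+\Gamma\omega. \tag{B.5}$$

**Some round has a small bonus.** At each $(x,a)$, consider the last $n$ with $G_n<\omega$. This shows that $\sum_ng_nu_n^*\le N\omega+\max_ng_n$. By the Cauchy–Schwarz inequality, $\int\max_ng_n\le\Gamma\sqrt{|\mathcal A|N}$. Hence some $n$ has $\int g_nu_n^*\le2|\mathcal A|\Gamma\omega$.

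For that $n$, (B.5) bounds both $\int g_nu_n$ and $\int g_ne_n$ by $U\omega$. Lemma B.2 then gives
$$v_{\widehat n}\le v_n\le U\omega+U(U\omega)^\theta\le2U^2\omega^\theta .$$

**A small bonus certifies the model.** Every rule $\pi$ satisfies $\int g^\pi_{M_{\widehat n}}u_{\widehat n}\le v_{\widehat n}+\omega$. By (B.5), $\int g^\pi_{M_{\widehat n}}e_{\widehat n}\le3U^3\omega^\theta$. Applying Lemma B.2 once more,
$$|J_{M_{\widehat n}}(\pi)-J_{M^*}(\pi)|\le3U^4\omega^{\theta^2}=\epsilon/4 .$$
Planning and execution each add at most $\epsilon/4$. By part 3 of Lemma 2.1, the returned policy is $\epsilon$-optimal. □

## C Proof of Theorem 5.3

### C.1 Focusing the Noise

**Lemma C.1** (Focusing). *Let $\{\Sigma_a\}$ be finitely many positive definite $k\times k$ matrices, and let $\kappa>0$. Suppose that each unit vector $\xi$ has some $a$ with $\operatorname{tr}\Sigma_a<\kappa\,\xi^\top\Sigma_a\xi$. Then, for all small $\rho$, there is a smooth $\psi$ on $\mathbb T^k$ with*
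$$|\psi|\le C,\qquad \max_a\langle\Sigma_a,\nabla^2\psi(y)\rangle\ge c\rho^\kappa-\mathbb 1\{\operatorname{dist}(y,\mathbb Z^k)\le\rho\}.$$
*The constants do not depend on $\rho$.*

*Proof.* On $\mathbb R^k$, put $s=(|y|^2+\rho^2)^{1/2}$ and $\psi_0(y)=\int_s^\infty t^{1-\kappa}e^{-\alpha t}dt$. Then
$$\langle\Sigma_a,\nabla^2\psi_0\rangle=s^{-\kappa}e^{-\alpha s}\big[(\kappa+\alpha s)\,y^\top\Sigma_ay/s^2-\operatorname{tr}\Sigma_a\big].$$
By compactness of the sphere, there is $C_0$ such that the bracket is at least $c$ for some $a$ whenever $|y|\ge C_0\rho$. For $\alpha$ large, it is at least $c$ for every $a$ whenever $|y|\ge1/2$.

Sum the integer translates of $\psi_0$. Each point is within distance less than $1/2$ of at most one lattice point. The maximum over $a$ is therefore at least $c$ outside the balls of radius $C_0\rho$, and at least $-C\rho^{-\kappa}$ inside them. Multiply by a small constant times $\rho^\kappa$, which also makes the sum uniformly bounded, and rename $C_0\rho$ as $\rho$. □

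### C.2 The Amplifier

For $f$ on $\mathbb T^3$, write $\partial^2f=(\partial_{11}f,\partial_{22}f,\partial_{33}f)$. Put $D^0=(-1,-1,-3)$ and $P^0=(-1,1,1)$.

**Lemma C.2** (Amplifier). *There is an absolute constant $K\ge2$ such that, for each $\eta\in(0,1/2)$, there are smooth $u,v:\mathbb T^3\to\mathbb R$ and $S:\mathbb T^3\to[2,K]^3$ with the following properties. Here $D=D^0+\partial^2u$ and $P=P^0+\partial^2v$.*

1. *$S\cdot P=0$ and $S\cdot D\ge-\eta|P|$.*
2. *$|P|\ge1/K$ and $|D|\le K|P|$.*
3. *$\|u\|_\infty,\|v\|_\infty\le\eta$ and $\|v\|_{C^4}\le\eta^{-K}$.*

*Proof.* We track the vector $A(z,t)=D(z)+tP(z)$, starting from
$$A^0(t)=(-1-t,\ -1+t,\ -3+t).$$
The idea is to add oscillations that shorten, at every point, the interval of $t$ on which all three entries are negative.

Let $K_0=4000$, $K_1=63K_0$, and $K_2=K_0+32K_1$. Call a point *good* if some $S\in[1,K_2]^3$ has $S\cdot P=0$ and $S\cdot D\ge0$ there. Goodness is preserved by permuting coordinates, multiplying $A$ by a positive number, and making an invertible affine change of $t$.

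**Step 1: a periodic profile.** Fix $s_0>0$ so small that some smooth $1$-periodic $\varrho\ge0$ has mean $1/8$ and is at least $12K_1$ within distance $2s_0$ of the integers.

Take two periodic step functions of mean $1$, constant between consecutive integers. The first has values in $\{1/32,16\}$ and the second in $\{-16,16\}$. The value $16$ occurs in proportions $31/511$ and $17/32$, respectively. Mollify them at radius $s_0$ to obtain $\beta$ and $\sigma$. Define

$$\begin{aligned}
\widetilde A_1&=\beta(z_1)\big(-\tfrac54-t\big)+\tfrac18+\varrho(z_1),\\
\widetilde A_2&=\beta(z_2)\big(-\tfrac54+t\big)+\tfrac18+\varrho(z_2),\\
\widetilde A_3&=\sigma(z_3)\,t-\tfrac{25}8+\varrho(z_3).
\end{aligned}$$

The entry $\widetilde A_i$ depends only on $(z_i,t)$ and has mean $A_i^0(t)$. Integrating each difference twice and summing gives a smooth periodic $w(z,t)$, affine in $t$, with $\partial^2w=\widetilde A-A^0$.

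**Step 2: the invariant.** Let $Q=[s_0,1-s_0]^3$ and $Q'=[2s_0,1-2s_0]^3$. Let $T$ be a large multiple of the period of $w$.

A cube is *active at level $j$* if a coordinate permutation, a translation, and a dilation by $T^j$ map it onto $Q$, and in these coordinates

$$A\big(z,\ t_0\pm(3/4)^jt\big)=12^j\big(A^0(t)+E(z)\big). \tag{C.1}$$

We require that $|t_0|\le2-2(3/4)^j$ and $0\le E_i\le\|\varrho\|_\infty+1$. We also require that some entry of $E$ is at least $K_1$ at each point of $Q\setminus Q'$.

We maintain a finite disjoint family of active cubes, outside which every point is good. At level $0$ we use the whole torus as both $Q$ and $Q'$, with $E=0$.

**Step 3: refinement.** Work in the normalization of (C.1). Fix a smooth cutoff $0\le\chi\le1$, supported in the interior of $Q$ and equal to $1$ near $Q'$. At level $0$, take $\chi=1$. Add $\chi(z)T^{-2}w(Tz,t)$ to the normalized function $u+tv$. The new vector is

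$$(1-\chi)A^0(t)+\chi\widetilde A(Tz,t)+E(z)+\mathrm{error}. \tag{C.2}$$

The error is affine in $t$, has coefficients $O(1/T)$, and vanishes near $Q'$.

The *children* are the cubes $(i+[s_0,1-s_0]^3)/T$, $i\in\mathbb Z^3$, that meet $Q'$ and on which $\beta(Tz_1)=\beta(Tz_2)=16$. For $T$ large, they lie in the interior of $\{\chi=1\}$. On a child, $\sigma=\pm16$, and (C.2) equals
$$16\big(-\tfrac54-t,\ -\tfrac54+t,\ -\tfrac14\pm t\big)+\big(\tfrac18,\tfrac18,\tfrac78\big)+\big(\varrho(Tz_i)\big)_i+E .$$
Substitute $t=\pm(\frac34t'-\frac12)$. Up to a permutation, the first term becomes
$$12\big(-1-t',\ -1+t',\ -\tfrac73+t'\big)=12\big(A^0(t')+(0,0,\tfrac23)\big).$$
The new excess $E$ is nonnegative and at most $(\|\varrho\|_\infty+1)/6+2/3$. Outside the child's own copy of $Q'$, it has an entry at least $\varrho(Tz_i)/12\ge K_1$. Thus every child is active at level $j+1$.

We next show that the other points of $Q$ are good. For $T$ large, the normalized coefficients of (C.2) satisfy

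$$P_1\le-\tfrac1{64},\qquad P_2\ge\tfrac1{64},\qquad |P_i|\le17,\qquad D_i\ge-21+E_i+\chi\,\varrho(Tz_i). \tag{C.3}$$

Starting from $(1,1,1)$ and increasing the first or second entry, we obtain $S\in[1,K_0]^3$ with $S\cdot P=0$. It satisfies
$$S\cdot D\ge-K_1+\sum_i\big(E_i+\chi\,\varrho(Tz_i)\big).$$
There are three cases.

- If $z\in Q\setminus Q'$, then some $E_i\ge K_1$, so $z$ is good.
- If $z\in Q'$ and some $Tz_i$ is within $2s_0$ of an integer, then $\varrho(Tz_i)\ge K_1$, so $z$ is good.
- Otherwise, since $z$ is in no child, one of $\beta_1=\beta(Tz_1)$ and $\beta_2=\beta(Tz_2)$ equals $1/32$. The vector $S'=(1/\beta_1,1/\beta_2,0)$ has $S'\cdot P=0$ and $S'\cdot D\ge-\frac52+4\ge1$. Then $S+K_1S'$ shows that $z$ is good.

The requirements on $T$ do not depend on the level, so $T$ is an absolute constant.

**Step 4: stopping.** Stop at level $n$. On an active cube, the normalized choice $S=(2,1,1)$ gives $S\cdot P=0$ and $S\cdot D\ge-6\cdot12^n$, while $|P|\ge16^n$. Every point of the torus therefore has some $S\in[1,K_2]^3$ with
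$$S\cdot P=0,\qquad S\cdot D\ge-6(3/4)^n|P|.$$
Choose $n=O(\log(1/\eta))$ with $18(3/4)^n<\eta$.

For property 2, take the last level $j$ at which the cube containing a point was refined. The normalized coefficients $(D',P')$ satisfy $|P'|\ge1/64$ and $|D'|\le C$. Up to a permutation, the actual ones are $P=\pm16^jP'$ and $D=12^jD'-t_0P$, with $|t_0|\le2$. This proves property 2.

For property 1, take the vector $3S$ chosen at a point $z_0$, and project it orthogonally onto $P(z)^\perp$. For $z$ near $z_0$, the result lies in $[2,4K_2]^3$ and satisfies property 1. These constraints are convex, so a partition of unity gives a smooth $S$.

Finally, the functions added at a level have disjoint supports, and their $C^4$ norms are at most $C^{j+1}$. Hence $u,v$ have $C^4$ norms $\eta^{-O(1)}$. Replace $(u,v,S)$ by $(l^{-2}u(l\cdot),\,l^{-2}v(l\cdot),\,S(l\cdot))$ for a suitable integer $l=\eta^{-O(1)}$. This preserves properties 1 and 2 and gives property 3. □

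### C.3 The Hard Class

**Construction.** Let the state be $(y,z)\in\mathbb T^k\times\mathbb T^3$, where $k$ is chosen below. The actions are the matrices $\Sigma_a=I+4k\,\xi_a\xi_a^\top$, for a net $\{\xi_a\}$ of the unit sphere with $\max_a(\xi\cdot\xi_a)^2\ge3/4$ for all unit $\xi$. Lemma C.1 applies with $\kappa=2$.

Let $\eta\to0$, and choose $\rho$ so that the term $c\rho^2$ in that lemma equals $\eta$. Take $u,v,S$ from Lemma C.2. Properties 2 and 3 bound the $C^2$ norm of $|P|$ by $\eta^{-K'}$, with $K'\ge1$ absolute. Put
$$\ell=1/\lceil\eta^{-K'-1}\rceil,\qquad m_0=\lfloor1/(8\rho)\rfloor,\qquad m=m_0^k .$$

Let $y_1,\dots,y_m$ enumerate $(\ell/m_0)\{0,\dots,m_0-1\}^k$. Choose a smooth $\varphi_j:\mathbb T^k\to[0,1]$ that equals $1$ within distance $\ell\rho$ of $y_j+\ell\mathbb Z^k$, and vanishes beyond distance $2\ell\rho$. The supports are at mutual distance at least $4\ell\rho$. Model $j$ has zero drift and

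$$\Sigma(y,z,a)=\Sigma_a\oplus\operatorname{diag}\Big(S(z)+\varphi_j(y)\frac{P(z)}{|P(z)|}\Big),\qquad r=\frac12+\frac{S(z)\cdot P^0}{6K}.$$

Part 1 of the theorem holds with $\Lambda=\max\{4k,K\}+1$. We also use a reference model $0$, with $\varphi_0=0$.

**The optimal value.** By Lemma C.2, the generator $L$ of model $j$ satisfies
$$Lv=\varphi_j|P|-S\cdot P^0-\varphi_j\,P\cdot P^0/|P|,\qquad Lu\ge5-\eta|P|-K\varphi_j|P|.$$
By (2.2), every policy has value at most $1/2+\eta$ in model $0$. In model $j$, every policy satisfies

$$\mu(S\cdot P^0)\ge\mu(\varphi_j|P|)-2\mu(\varphi_j)-2\eta, \tag{C.4}$$

$$5\le\eta\,\mu(|P|)+K\mu(\varphi_j|P|)+2\eta. \tag{C.5}$$

Let $F(y,z)=\ell^2\psi((y-y_j)/\ell)\,|P(z)|$. The covariance is block diagonal, so Lemma C.1 gives
$$\max_aLF\ge(\eta-\varphi_j)|P|-o(\eta),\qquad \|F\|_\infty=o(\eta).$$
By (2.2), a policy that is greedy for $LF$ has $\eta\,\mu(|P|)\le\mu(\varphi_j|P|)+\eta$. With (C.5), this gives $\mu(\varphi_j|P|)\ge2/K$.

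The support of $\varphi_j$ has volume $O(\rho^k)$, so Krylov's estimate gives $\mu(\varphi_j)=o(1)$. By (C.4),

$$J_j^*\ge\frac12+\frac1{3K^2}-o(1). \tag{C.6}$$

**Finding the support.** In model $0$, the lift of the first block to $\mathbb R^k$ is a martingale under every policy. Its expected total quadratic variation in an episode is $10k$. Between its first visits to successive supports, it moves at least $4\ell\rho$. By orthogonality of martingale increments, an episode visits at most $1+k/(\ell\rho)^2$ supports in expectation.

Run any algorithm for $N\le m^{1-\iota}$ episodes, and then run its output for one more. In model $0$, some index $j$ has probability
$$p_j\le(N+1)\big(1+k/(\ell\rho)^2\big)/m$$
that its support is ever visited.

Drive models $0$ and $j$ by the same randomness. By pathwise uniqueness, they agree until that visit. The accumulated mean reward in the last episode lies in $[0,\tau]$, and $\mathbb E\tau^2=2$. The expected value of the output in model $j$ is therefore at most $1/2+\eta+\sqrt{2p_j}$.

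We have $m\asymp\eta^{-k/2}$ and $(\ell\rho)^{-2}\asymp\eta^{-2K'-3}$, where $K'$ does not depend on $k$. Fix $k>(4K'+6)/\iota$. Then $p_j\to0$, and (C.6) proves the theorem with $\epsilon_0=1/(4K^2)$. □

**Remark C.3** (Networks and Discrete Time). *For fixed $\eta$, the proof applies (2.2) to finitely many smooth functions, and it tolerates sufficiently small uniform errors in the coefficients. We may therefore interpolate all coefficients linearly on a common fine triangulation, which makes them ReLU networks on a fundamental cube. We may also freeze the coefficients during steps of sufficiently small length, which gives a discrete-time MDP with Gaussian transitions. In both cases, the supports remain separated and the coupling argument is unchanged.*

## D Proof of Theorem 5.5

### D.1 Upper Bound

Constants here may depend on $\mathcal K,|\mathcal A|,L_0,p$. Play each constant action in an equal share of the $N$ episodes, and fit $\widehat M$ by (4.1).

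Since $\Sigma$ is Lipschitz, the generator of a constant action is in divergence form up to a bounded drift. Aronson's (1968) Gaussian lower bound then gives an occupation density of at least $c$. By Lemma B.3, with probability $1-\delta$, the function $e=\max_ae_{\widehat M,M^*}$ satisfies
$$\|e\|_2^2\le C\big(\log(4\mathcal N(\eta)/\delta)/N+\eta^2\big).$$

Let $V=V_{\widehat M}$. It satisfies $|V|\le1$ and $|\max_a\langle\widehat\Sigma,\nabla^2V\rangle|\le2+B|\nabla V|$. For $d<s<\infty$, Caffarelli's estimate for convex, uniformly elliptic operators with Lipschitz coefficients (Caffarelli & Cabré, 1995, Theorem 7.1) gives
$$\|V\|_{W^{2,s}}\le C_s\big(\|V\|_\infty+\|\max_a\langle\widehat\Sigma,\nabla^2V\rangle\|_s\big).$$
Absorbing the gradient by interpolation, we find that $w=1+|\nabla V|+|\nabla^2V|$ has $\|w\|_s\le C_s$.

Put $F=\widehat r+L_{\widehat M}V-V$, so that $\max_aF=0$. By (2.2), every policy in the true model satisfies
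$$\Big|\mu(r^*)-\int V\nu-\mu(F)\Big|\le\mu(ew).$$
Return a policy that is greedy for $F$ with tolerance $\epsilon/2$. Its suboptimality is at most $\epsilon/2+2\sup_\mu\mu(ew)$.

Choose $p_0\in(p(\mathcal K),p)$ and $s>d$ with $1/p+1/s\le1/p_0$. Since $e$ is bounded and $p\ge2$,
$$\mu(ew)\le C\|ew\|_{p_0}\le C\|e\|_p\le C\|e\|_2^{2/p}.$$
This proves part 1. □

### D.2 Lower Bound

**Lemma D.1.** *Consider $m$ models with common dynamics, rewards $r_j\ge0$ with $\sum_jr_j\le1$, and optimal values at most $\bar J$. After $N$ episodes, the expected value of any algorithm's output, averaged over $j$, is at most $1/m+\bar J\sqrt{N/(4m)}$.*

*Proof.* Let $\mathbb P_0$ be the law of the data under zero reward. Girsanov's theorem gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le N/2$. Any fixed output has average value at most $1/m$. Apply the inequalities of Pinsker and Jensen. □

Let $M_0$ have the constant coefficients $(b_a,\Sigma_a)$. For smooth $\varphi:\mathbb T^d\to[0,1]$, let $\bar J(\varphi)$ be its optimal value with reward $\varphi$. A linear function on $\mathcal K$ is maximized at a vertex. So, by Lemma 2.1 and Itô's formula, $\bar J(\varphi)$ is also the supremum of $\mu(\varphi)$ over all processes in Definition 5.4.

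Suppose that $\bar J(\varphi)\le C\|\varphi\|_1^{1/p}$ for all such $\varphi$. The bound extends to indicators of open sets. Integrating over level sets then gives the inequality of Definition 5.4 at every exponent above $p$, which contradicts $p<p(\mathcal K)$. Since $\bar J\le1$, there are therefore functions $\varphi$ with arbitrarily small $v=\|\varphi\|_1$ and $\bar J(\varphi)\ge8v^{1/p}$.

Take $m=\lceil1/v\rceil$ independent uniform translates $\varphi_j$ of $\varphi$, and define
$$r_j=\varphi_j\Big/\max\Big\{1,\sum_l\varphi_l\Big\}.$$
Then $\sum_jr_j\le1$. Jensen's inequality gives, pointwise,
$$\mathbb E[r_j\mid\varphi_j]\ge\frac{\varphi_j}{1+(m-1)v}\ge\frac{\varphi_j}2 .$$
The dynamics and the initial law are translation invariant. Hence some choice of translates has average optimal value at least $\bar J(\varphi)/2$, and each optimal value is at most $\bar J(\varphi)$.

For $N\le m/16$, Lemma D.1 bounds the average suboptimality from below by
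$$\tfrac38\bar J(\varphi)-1/m\ge m^{-1/p}.$$
Taking $\epsilon=m^{-1/p}$ proves part 2. □

**Remark D.2** (Sharpness of Assumption 5.1). *For $d\ge2$, take $\Sigma=\operatorname{diag}(0,2,\dots,2)$, which has effective rank $d-1$. Let two actions give drift $\pm1$ in the first coordinate. Let the $r_j$ be disjoint bumps of height one in that coordinate. Each optimal value is at least $e^{-1/2}$, so Lemma D.1 shows that constant accuracy requires order $m$ episodes.*

### D.3 The Threshold

Suppose $\operatorname{er}>d-1$ on $\mathcal K$. Lemmas 2.1 and B.1, applied to $M_0$, give $\bar J(\varphi)\le\Gamma\|\varphi\|_{q/(q-1)}$. Hence $p(\mathcal K)<2$.

Conversely, take zero drift and $\Sigma_a=I+(\Lambda-1)\xi_a\xi_a^\top$, for a fine net $\{\xi_a\}$ of the sphere. Given any $\kappa>(\Lambda+d-1)/\Lambda$, Lemma C.1 applies once the net is fine enough.

Use (2.2) with the test function $\ell^2\psi(x/\ell)$ and a greedy policy, where $1/\ell$ is a large integer. The policy gives occupation mass at least $c\rho^\kappa$ to an array of balls of total volume $O(\rho^d)$. Thus $p(\mathcal K)\ge d/\kappa$, and this lower bound can be made arbitrarily close to $d\Lambda/(\Lambda+d-1)$. It tends to $d$ as $\Lambda\to\infty$.

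For $d\ge3$, the limit $d\Lambda/(\Lambda+d-1)$ exceeds $2$ exactly when $\Lambda>2(d-1)/(d-2)$. At that critical value,
$$\operatorname{er}(\Sigma_a)=\frac{(\Lambda+d-1)^2}{\Lambda^2+d-1}=d-1 .$$
The set $\{\Sigma:\operatorname{tr}\Sigma\ge\sqrt\varrho\,|\Sigma|\}$ is convex. Taking $\Lambda$ slightly above the critical value therefore gives $\operatorname{er}\ge\varrho$ on $\mathcal K$ and $p(\mathcal K)>2$. This proves part 3. □
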